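# Online principal component analysis with guarantees in every unitarily invariant norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online principal component analysis, each vector of a stream must be given a low-dimensional position on arrival, and the resulting point cloud should match the original up to a single isometry. Offline, the rank $k$ truncated singular value decomposition is optimal in all unitarily invariant norms at once. We show that this property survives online. A deterministic procedure with $O(k\varepsilon^{-2}\log(2k/\varepsilon))$ coordinates is within a factor $1+\varepsilon$ of the offline optimum in every such norm, at every time, on every stream. For the spectral norm we reduce the dimension to $O(k\varepsilon^{-1}\log(2k/\varepsilon))$, and prove that this is optimal up to logarithmic factors, even among randomised procedures. Neither upper bound depends on the length, ambient dimension or condition number of the stream.

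## 1 Introduction

Suppose that vectors $x_1,x_2,\ldots\in\mathbb R^d$ arrive one at a time, and that each must immediately receive a position $y_t\in\mathbb R^\ell$ which is never revised. Write $X_t$ and $Y_t$ for the matrices whose columns are the first $t$ inputs and outputs. If distances and angles between positions assigned at different times are to be meaningful, one isometry $\Phi:\mathbb R^\ell\to\mathbb R^d$ should make the whole of $X_t-\Phi Y_t$ small. This is the online principal component analysis (PCA) problem of Boutsidis, Garber, Karnin and Liberty [3].

The benchmark is the rank $k$ truncated singular value decomposition $[X_t]_k$. By Mirsky's theorem [10], it is a best rank $k$ approximation in every unitarily invariant norm, including the spectral, Frobenius and nuclear norms. An offline user of PCA therefore never has to choose a norm.

The published online guarantees that we know of are weaker. Those of [3] and of Karnin and Liberty [8] contain an additive term proportional to the size of the data, which can dwarf the optimal error precisely when PCA works well. Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam [1] and Braverman et al. [4] obtain relative error in the Frobenius norm, with a dimension that grows with the length and condition number of the stream. This leaves the question of whether Mirsky's theorem has an online counterpart, in a dimension depending only on the rank and accuracy.

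Our main result is that it does, with a deterministic procedure and one isometry serving all norms. For the spectral norm we also show that the required dimension is $k/\varepsilon$, up to logarithmic factors. These are results about dimension: we assume exact arithmetic and make no claim about running time or memory.

Section 2 illustrates the two main obstacles. Section 3 states the results and describes the construction. Section 4 compares them with earlier work, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Motivating example

Let $\mathbf 1_0,\mathbf 1_1,\ldots$ be standard basis vectors, take $k=1$, and consider
$$x_t=b^t\mathbf 1_0+\mathbf 1_t,\qquad t=1,\ldots,n,$$
with $b$ large. The second to $n$th singular values all equal 1. However, each $x_t$ is at distance at least $b/\sqrt2$ from the span of its predecessors, as one sees by testing against $\mathbf 1_0-\sum_{0<j<t}b^j\mathbf 1_j$. A method that projects onto a growing subspace built from the inputs needs a new coordinate at every step. Yet the single coordinate $y_t=b^t$ is optimal in the spectral norm. Very large directions must therefore be followed without opening new coordinates.

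When the optimal error itself keeps growing, old coordinates must also be given up. To see why this is delicate, take $x_1=(1,1)^\top$ and $x_2=(1,-1)^\top$. Recording nothing gives spectral error $\sqrt2$. Recording the first coordinate at time 1 and abandoning it at time 2 leaves residuals $(0,1)^\top$ and $(1,-1)^\top$, whose spectral norm is $(1+\sqrt5)/2>\sqrt2$. An abrupt change of subspace can thus cost a constant factor.

## 3 Theoretical background and results

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros, and $\|A\|_{(q)}=\sum_{j\le q}\sigma_j(A)$. For an orthogonal projection $P$, put $P^\perp=I-P$. Define
$$s_t=\sigma_{k+1}(X_t),\qquad \tau_q(t)=\sum_{j\le q}\sigma_{k+j}(X_t).$$

We use three standard facts [2].

- An inequality between two matrices in every $\|\cdot\|_{(q)}$ holds in every unitarily invariant norm.
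- We have $\sum_j|\sigma_j(A)-\sigma_j(A')|\le\|A-A'\|_*$.
- For non-negative decreasing sequences, domination of all partial products implies domination of all partial sums.

**Definition 1.** An *online embedding of dimension* $\ell\le d$ outputs $y_t\in\mathbb R^\ell$ after seeing only $x_1,\ldots,x_t$. A *decoder* is a matrix $\Phi\in\mathbb R^{d\times\ell}$ with $\Phi^\top\Phi=I$.

**Theorem 2.** For all $k\ge1$ and $0<\varepsilon\le1$ there is a deterministic online embedding of dimension $O(k\varepsilon^{-2}\log(2k/\varepsilon))$ with the following property. For every stream and every $t$, there is a decoder $\Phi$ such that
$$|||X_t-\Phi Y_t|||\le(1+\varepsilon)\,|||X_t-[X_t]_k|||$$
simultaneously for all unitarily invariant norms $|||\cdot|||$.

**Theorem 3.** For the spectral norm alone, the conclusion of Theorem 2 holds with dimension $O(k\varepsilon^{-1}\log(2k/\varepsilon))$.

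In particular, every pairwise distance is preserved to within $\sqrt2(1+\varepsilon)s_t$, however far apart in time the two points arrived.

**Theorem 4.** Let $\varepsilon\le1/48$ and $d\ge(k/\varepsilon)^2$. Suppose that, for each fixed stream and time, a randomised online embedding admits with probability at least $1/2$ a decoder satisfying $\|X_t-\Phi Y_t\|\le(1+\varepsilon)s_t$. Then its dimension is $\Omega\big(k/(\varepsilon\log(1/\varepsilon))\big)$.

We now describe the construction, using three conventions.

*Constants.* It suffices to obtain a factor $1+O(\varepsilon)$ for $\varepsilon$ below a small absolute constant. Put $\omega=C_1k/\varepsilon$ and $\Lambda=\omega^a$. We write $u\lesssim v$ if $u\le\omega^cv$ for an absolute constant $c$. The finitely many exponents $c$ below do not depend on $a$ or $C_1$, provided $\log\Lambda\le\omega$. We first choose $a$ large enough that each quantity shown to be $\lesssim1/\Lambda$ is at most $\varepsilon$, and then choose $C_1$ large. A number or matrix is *negligible* at time $t$ if its absolute value or nuclear norm is $\lesssim s_t/\Lambda$.

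*Pieces.* A column $x$ may be replaced by pieces $\sqrt{\alpha_i}\,x$ with $\sum_i\alpha_i=1$. If the pieces are assigned vectors $z_i$, then $x$ is assigned $\sum_i\sqrt{\alpha_i}z_i$. Splitting preserves $XX^\top$. Recombining is right multiplication by a contraction, so it increases no singular value of an error matrix. All pieces of $x_t$ belong to time $t$.

*Epochs.* The first epoch begins when $s_t$ becomes positive. The *base* $s$ of an epoch is its first value of $s_t$, and the next epoch begins when $s_t>\Lambda s$. Successive bases grow by a factor exceeding $\Lambda$, so sums over epochs are geometric.

All our dimension bounds come from one counting principle. Given a positive semidefinite matrix $C$ and a subspace $W$, to *admit* a vector means to add to $W$ a unit eigenvector $w$ of the compression of $C$ to $W^\perp$. Its *level* is $(w^\top Cw)^{1/2}$ at that moment.

**Lemma 5.** Let $C$ increase in the positive semidefinite order, with $C\preceq c^2I$, while vectors are admitted in batches. Let $\beta>1$, $0<\phi\le c$ and $k_0\ge1$. After each batch, list the levels so far as $d_1\ge d_2\ge\cdots$. Suppose that there is then a $q$ such that the batch lies among the first $q$ levels, for some ordering of ties, and
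$$\prod_{q'<j\le q}d_j\ \ge\prod_{q'<j\le q}\beta\max\{\sigma_{k_0+j}(C^{1/2}),\phi\}\qquad(0\le q'<q).\tag{1}$$
Then at most $k_0\log(c/\phi)/\log\beta$ vectors are admitted.

The first stage removes very large directions from the stream. It maintains a subspace $\Pi$ with orthogonal projection $P$, a matrix $B$ with $\dim\Pi$ columns, and a positive semidefinite matrix $H$ supported on $\Pi^\perp$.

> **Algorithm 1: Removing large directions**
>
> 1. At the start of an epoch with base $s$, put $h=\Lambda^2s$, $M=\Lambda^5s$ and $H=0$. Multiply $B$ by its matrix of right singular vectors; in the first epoch, use the preceding inputs in place of $B$. Keep the $k$ largest columns as $B^\circ$, set the others aside, and put $\Pi=\operatorname{range}B^\circ$.
>
>    For each of the $k$ unit directions $p$ of these columns, introduce an *anchor* column $Mp$. Merge it with the parallel column of $B^\circ$ by a plane rotation, setting aside the resulting zero column. This gives $BB^\top=B^\circ B^{\circ\top}+M^2P$.
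>
> 2. Given a piece $x$, multiply $[B,x]$ on the right by an orthogonal matrix whose last column spans $\ker P[B,x]$, obtaining $[B',e]$. Replace $B$ by $B'$ and add $ee^\top$ to $H$. Call $e$ an *innovation*. Pieces are taken as large as possible subject to $\|H\|\le h^2$.
>
> 3. Whenever $H$ has a unit eigenvector $p$ with eigenvalue $h^2$, add $p$ to $\Pi$, subtract $h^2pp^\top$ from $H$, and append the anchor $(M^2+h^2)^{1/2}p$ to $B$.
>
> **Output:** the stream $G$ of innovations and anchors, in order of creation.

Let $\tilde X$ consist of all pieces and anchors so far, $F$ of the columns set aside, and $E$ of the innovations. By construction, there is an orthogonal $U$ with
$$\tilde XU=[B,F,E].\tag{2}$$
We regard $PB$ as a square matrix with values in $\Pi$.

**Proposition 6.** At every moment of an epoch, $\dim\Pi\le17k$ and the innovations of that epoch have spectral norm at most $h$. Moreover,
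$$\|(PB)^{-1}\|\le1/M,\qquad\|P^\perp B(PB)^{-1}\|\lesssim h/M,\qquad\|F\|\lesssim M/\Lambda,\qquad\|G\|\lesssim M.$$
With $k'=103k$, for all $q$,
$$\sum_{j\le q}\sigma_{k'+j}(G)\le\tau_q(t)+\text{negligible}.\tag{3}$$

The second stage decides which part of each column of $G$ to leave unrecorded.

**Proposition 7.** There are two deterministic online rules assigning a residual to each column of $G$, such that at every moment the matrix $R$ of residuals has the following properties.

1. $\|R\|_{(q)}\le(1+O(\varepsilon))\tau_q(t)$, for all $q$ under the first rule and for $q=1$ under the second.
2. $G-R$ differs negligibly from a matrix of rank $N_0$, where $N_0=O(k\varepsilon^{-2}\log\Lambda)$ under the first rule and $N_0=O(k\varepsilon^{-1}\log\Lambda)$ under the second.
3. For each anchor of the current epoch, with direction $p$, the row of inner products of $p$ with all later residuals is negligible.

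The first rule changes subspace by slow interpolation. The second changes it at once, and compensates with corrections whose total size over the entire future is bounded. This saves a factor $1/\varepsilon$.

The third stage restores the large directions. It uses a coarse form of Theorem 3 at a *larger* rank, so the final argument is a downward induction on $k$. Let $\mathcal H(k)$ be the following statement: in every Euclidean space of dimension at most $d$, some deterministic online embedding of dimension at most $(C_1k)^2$ has spectral error at most $2\sigma_{k+1}$ on every prefix of every stream.

**Proposition 8.** Assume $\mathcal H(17k)$, and take either rule. One can produce online a stream $\hat Y$ in $\mathbb R^d$ such that, at each time $t$, some orthogonal $\Omega$ satisfies
$$\|X_t-\Omega\hat Y_t\|_{(q)}\le\|R\|_{(q)}+\text{negligible}\qquad\text{for all }q.$$
Moreover, $\hat Y_t$ differs negligibly from a matrix of rank $N_0+O(k)$.

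The last stage recycles coordinates. Since only a negligible matrix remains to be discarded, a crude bound suffices.

**Lemma 9.** For every $\ell<d$, there is a deterministic online embedding of dimension $\ell$ such that, on any input $X$, some decoder satisfies
$$\|X-\Phi Y\|_F^2\le4(\ell+1)\sum_{j>\ell}\sigma_j(X)^2.$$

## 4 Comparison

In Table 1, $n$ is the length of the stream and $\kappa$ its condition number.

**Table 1: Guarantees for online PCA.**

| Procedure | Norm | Error | Dimension |
|---|---|---|---|
| Boutsidis et al. [3] | Frobenius, squared | Additive $\varepsilon\lVert X\rVert_F^2$ | $k\,\mathrm{poly}(1/\varepsilon)$ |
| Karnin and Liberty [8] | Spectral, squared | Additive $\varepsilon\sigma_1^2$ | $O(k\varepsilon^{-2}\log n)$ |
| Bhaskara et al. [1]; see also [4] | Frobenius | Relative | $k\varepsilon^{-2}\,\mathrm{polylog}(n\kappa)$ |
| Theorem 2 | All unitarily invariant | Relative | $O(k\varepsilon^{-2}\log(2k/\varepsilon))$ |
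| Theorem 3 | Spectral | Relative | $O(k\varepsilon^{-1}\log(2k/\varepsilon))$ |

The formulations in [4, 8] allow an arbitrary linear map in place of $\Phi$. With that freedom, an oblivious random sketch of dimension $O(k/\varepsilon)$ already gives relative Frobenius error with constant probability [6], but that guarantee does not control distances between outputs. Our upper bounds apply to both formulations. In consistent low-rank approximation [12], by contrast, the solution may be revised and the amount of revision is charged.

Several of our ingredients have precedents. Admitting eigenvectors of a residual covariance is the basic device of [3]. The innovations of Algorithm 1 are recursive residuals in the sense of Brown, Durbin and Evans [5]. Lemma 5 refines Weyl's comparison between the diagonal and the singular values of a triangular matrix [2], and determinant-based counting also appears in [1]. The corrections in the second rule are in the spirit of Parrott's norm-preserving completion [11]. Lemma 9 uses the Frequent Directions sketch [7, 9].

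## 5 Conclusion

Irrevocable positions can match offline PCA in every unitarily invariant norm, in a dimension depending only on $k$ and $\varepsilon$. The exact logarithmic factors remain open. We also do not know whether the simultaneous guarantee of Theorem 2 can be had with dimension nearly linear in $1/\varepsilon$.

## References

[1] Bhaskara, A., Lattanzi, S., Vassilvitskii, S. and Zadimoghaddam, M. (2019). Residual based sampling for online low rank approximation. *FOCS*.

[2] Bhatia, R. (1997). *Matrix Analysis*. Springer.

[3] Boutsidis, C., Garber, D., Karnin, Z. and Liberty, E. (2015). Online principal components analysis. *SODA*.

[4] Braverman, V., Drineas, P., Musco, C., Musco, C., Upadhyay, J., Woodruff, D. P. and Zhou, S. (2020). Near optimal linear algebra in the online and sliding window models. *FOCS*.

[5] Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society B*, 37.

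[6] Clarkson, K. L. and Woodruff, D. P. (2009). Numerical linear algebra in the streaming model. *STOC*.

[7] Ghashami, M., Liberty, E., Phillips, J. M. and Woodruff, D. P. (2016). Frequent Directions: simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45.

[8] Karnin, Z. and Liberty, E. (2015). Online PCA with spectral bounds. *COLT*.

[9] Liberty, E. (2013). Simple and deterministic matrix sketching. *KDD*.

[10] Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11.

[11] Parrott, S. (1978). On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 30.

[12] Woodruff, D. P. and Zhou, S. (2026). Consistent low-rank approximation. arXiv:2603.02148.

## A Appendix

### Proof of Theorems 2 and 3

Assume $\mathcal H(17k)$, and let $\ell=N_0+O(k)$ be the rank in Proposition 8. If $\ell\ge d$, output $x_t$ itself. Otherwise, apply Lemma 9 to $\hat Y$, obtaining $Y$ and a decoder $\Phi$.

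The number $\|\hat Y_t-\Phi Y_t\|_F$ is negligible. The matrix $\hat Y_t-\Phi Y_t$ differs negligibly from one of rank at most $2\ell$, so its nuclear norm is negligible too. Propositions 7 and 8, together with $s_t\le\tau_q(t)$, now give
$$\|X_t-\Omega\Phi Y_t\|_{(q)}\le(1+O(\varepsilon))\tau_q(t),$$
for all $q$ or for $q=1$, according to the rule. This proves both theorems at rank $k$.

Taking $\varepsilon$ to be a small absolute constant gives spectral error at most $2s_t$ in dimension $O(ak\log(C_1k))$. This is at most $(C_1k)^2$ for large $C_1$, so $\mathcal H(17k)$ implies $\mathcal H(k)$. Since $\mathcal H(k)$ is trivial for $k\ge d$, it holds for every $k$. ∎

### Proof of Theorem 4

Put $J=\lfloor1/(24\varepsilon)\rfloor$. We may assume $\ell\le kJ$. Let $I_0=\emptyset$, and let $I_1,\ldots,I_J$ be independent uniform $k$-subsets of $\{1,\ldots,d\}$. In round $j$, first present every $\mathbf 1_i$ with $i\notin I_{j-1}$, and then every $\mathbf 1_i$ with $i\in I_j$.

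Let $X^\circ,Y^\circ$ be the inputs and outputs up to the end of the first part, and $X,Y$ those up to the end of the round. Then $X^\circ X^{\circ\top}=jI$ and $\sigma_{k+1}(X)^2=j$. Write $\xi_i^\circ,\xi_i$ for the $i$th rows of $X^\circ,X$, viewed as columns. Put $A^\circ=Y^\circ Y^{\circ\top}+I/8$ and $A=YY^\top+I/8$.

We have $\sum_i|(A^\circ)^{-1/2}Y^\circ\xi^\circ_i|^2\le j\ell$, and $I_j$ is independent of $(X^\circ,Y^\circ)$. Hence, except with probability at most $9kJ\ell/d\le1/4$,
$$|A^{-1/2}Y^\circ\xi_i^\circ|\le1/3\qquad(i\in I_j).$$
Call the round *good* if this holds and the error guarantee holds at its end. Each round is good with probability at least $1/4$, so some realisation has at least $J/4$ good rounds. Fix it.

In a good round, take $i\in I_j$ and $v=\Phi^\top\mathbf 1_i$. Then $|v|\le1$, $|\xi_i|^2=j+1$ and $|\xi_i-Y^\top v|^2\le j+1/8$. Therefore
$$3/4\le2v^\top Y\xi_i-v^\top Av\le|A^{-1/2}Y\xi_i|^2.$$
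The output on the last copy of $\mathbf 1_i$ is $y=Y\xi_i-Y^\circ\xi^\circ_i$, so $|A^{-1/2}y|\ge\sqrt{3/4}-1/3>1/2$. This output therefore multiplies the running determinant $\det(I+8YY^\top)$ by at least $5/4$.

At the last good round, the error guarantee gives $\|Y\|\le2\sqrt{J+1}$. Consequently $(5/4)^{kJ/4}\le(32J+33)^\ell$, which proves the claim. ∎

### Proof of Lemma 5

Let $w_1,\ldots,w_N$ be the admitted vectors, and $C_{(i)}$ the value of $C$ when $w_i$ is admitted. The $w_i$ are orthonormal, and $w_j^\top C_{(i)}w_i=0$ for $j>i$. Write $C_{(i)}=Z_iZ_i^\top$, where the $Z_i$ retain increasing initial sets of columns of one matrix $Z$, with the other columns set to zero.

The vectors $z_i=Z_i^\top w_i/|Z_i^\top w_i|$ are orthonormal. The matrix $T=(w_j^\top Zz_i)_{ji}$ is upper triangular, with the levels on its diagonal. Its leading $i\times i$ block $T_i$ satisfies $\sigma_j(T_i)\le\sigma_j(C_{(i)}^{1/2})$.

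After a batch ending at index $i$, put $u_j=\max\{\sigma_j(T_i),\phi\}$. We claim that
$$\prod_{q'<j\le i}d_j\ge\prod_{q'<j\le i}\beta u_{k_0+j}\qquad(0\le q'\le i).$$
We argue by induction on batches. If the batch has size $m$, then $d_j=d^{\rm old}_{j-m}$ for $j>q$. Deleting the last $m$ columns of $T_i$ leaves $T_{i-m}$ with zero rows appended, so $u_{j+m}\le u_j^{\rm old}$. The claim for $q'\ge q$ follows from the previous claim at $q'-m$. For $q'<q$, multiply the claim at $q$ by (1).

Finally, $\prod_{j\le N}d_j=\det T\le\prod_{j\le N}u_j$. The case $q'=0$ gives
$$\beta^N\le\prod_{j\le k_0}\frac{u_j}{u_{N+j}}\le(c/\phi)^{k_0}.\qquad∎$$

### Proof of Proposition 6

Let $\hat C$ be $B^\circ B^{\circ\top}$ plus the sum of $xx^\top$ over the pieces of the epoch so far. Steps 2 and 3 preserve
$$\hat C+M^2P=BB^\top+H.$$
Thus $PBB^\top P\succeq M^2P$. In particular, the kernel in step 2 is spanned by one vector, whose last entry is non-zero. The innovations of the epoch have outer products summing to $H+h^2\sum pp^\top$, the sum being over step 3. This matrix is at most $h^2I$.

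*Dimension.* The Schur complement of $\hat C+M^2I$ on $\Pi^\perp$ is $M^2I+H$. Hence the increasing matrix
$$K=M^2I-M^4(\hat C+M^2I)^{-1}$$
has compression $M^2H(M^2I+H)^{-1}$ to $\Pi^\perp$. Each application of step 3 is therefore an admission for $K$, at a common level of at least $h/2$.

Also $K\preceq M^2I$ and $K\preceq\hat C$, so $\sigma_{2k+1}(K^{1/2})\le\Lambda s$. Apply Lemma 5 with $q=1$, $k_0=2k$, $\phi=\Lambda s$ and $\beta=\Lambda/2$. It allows at most $16k$ admissions, so $\dim\Pi\le17k$.

*Segments.* A *segment* is a maximal run of consecutive applications of step 2. Let $\bar X$ consist of the initial value $B_0$ of $B$, called the *initial block*, followed by the pieces of the segment so far. The rotations combine into an orthogonal matrix $[Q,V]$, where $\bar XQ=B$ and $\bar XV$ contains the innovations. With $A=P\bar X$, we have $AV=0$ and $AQ=PB$.

For any matrix $Z$ with as many columns as $\bar X$, call $ZV$ its *innovations* and $\theta(Z)=ZQ(AQ)^{-1}$ its *coefficient*. Then
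$$Z=\theta(Z)A+(ZV)V^\top.\tag{4}$$
Restricting (4) to the initial block, indicated by a subscript 0, gives
$$\theta(Z)=Z_0A_0^{-1}+\sum_i(ZV)_i\gamma_i^\top,\qquad\|[\gamma_1,\gamma_2,\ldots]\|\le1/M.\tag{5}$$
Here $\gamma_i$ is $-A_0^{-\top}$ times the initial part of the $i$th column of $V$. That column is fixed once piece $i$ is known, and its last non-zero entry is at piece $i$. A stream with a prescribed initial block and prescribed innovations can thus be generated online.

The matrix $P^\perp B(PB)^{-1}=\theta(P^\perp\bar X)$ starts each epoch at zero. By (5), its norm grows by at most $h/M$ per segment. Step 3 does not increase its norm, which is therefore $\lesssim h/M$.

*Remaining bounds.* Each group of columns set aside at the start of an epoch has norm at most $\sigma_{k+1}(\tilde X)$ just before that epoch. This is zero for the first epoch, and otherwise $\lesssim$ the preceding value of $M$. Summing over epochs bounds $\|F\|$, and the same summation bounds $\|G\|$.

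By (2), $G$ equals $X_t$ times a contraction, plus the matrix of anchors times a matrix of norm at most 2. The last six epochs supply at most $102k$ anchors. Earlier epochs have $M\le s/\Lambda$, so their anchors are negligible. This proves (3). ∎

### Proof of Proposition 7

Throughout, $P_W$ is the orthogonal projection onto $W$. We use $\|G\|\le\Lambda^6s_t$, which follows from Proposition 6.

**The first rule.** We begin with a *run* having a fixed floor $\phi>0$. It starts from $W=\{0\}$, splits the columns of $G$ into pieces of norm at most $\varepsilon\phi/d$, and gives each piece $g$ the residual $P_W^\perp g$. It admits vectors for $C=GG^\top$.

By induction, the outer products of these residuals sum to
$$P_W^\perp CP_W^\perp+\sum_{w\text{ admitted}}(\text{level of }w)^2\,ww^\top.\tag{6}$$
Let $\delta_1\ge\cdots\ge\delta_d$ be the square roots of its eigenvalues, and put
$$b_j=(1+\varepsilon)\max\{\sigma_{k'+j}(G),\phi\}.$$
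After each piece, choose $q\in\{0,\ldots,d\}$ maximising $\prod_{j\le q}\delta_j/b_j$. Admit those of the leading $q$ eigenvectors in (6) that lie in $W^\perp$. Maximality gives (1) with $k_0=k'$ and $\beta=1+\varepsilon$. So, for $c\ge\max\{\|G\|,\phi\}$,
$$N:=\dim W\le k'\log(c/\phi)/\log(1+\varepsilon).\tag{7}$$

*Accuracy of a run.* The $b_j$ never decrease. Hence the maximal product can increase only at a step with an admission. At such a step $\delta_q\ge b_q\ge\phi$, while the $\delta_j$ have changed by at most $\varepsilon\phi/d$ in total. The maximal product thus grows by a factor of at most $(1-\varepsilon/d)^{-1}$. There are at most $d$ such steps, so it never exceeds $(1-\varepsilon)^{-1}$. It follows that
$$\sum_{j\le q}\delta_j\le(1-\varepsilon)^{-1}\sum_{j\le q}b_j\qquad\text{for all }q.$$

Let $q_0$ count the $j\ge1$ with $\sigma_{k'+j}(G)\ge\phi$. Use the last inequality for indices up to $q_0+N+k'$. For later indices use $\delta_j\le\sigma_{j-N}(G)$, which follows from (6). This gives
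$$\sum_{j\le q}\delta_j\le(1+O(\varepsilon))\Big(\sum_{j\le q}\sigma_{k'+j}(G)+(N+k')\phi\Big).\tag{8}$$
Also $\delta_1\le\|G\|$, by (6).

Once an anchor with direction $p$ has been processed, $C\succeq M^2pp^\top$, so (6) gives $|P_W^\perp p|\le\delta_1/M$. Later residuals are orthogonal to this $W$. Their inner products with $p$ therefore form a row of norm at most
$$\delta_1^2/M.\tag{9}$$

*Interpolation.* Put $\lambda=\Lambda^{1/\varepsilon}$ and $u_t=\log_\lambda s_t$. For each integer $n$, run $n$ has floor $\lambda^{n-1}/\Lambda$. When first needed, it processes $G$ from the beginning. Let $R^n$ be its residual matrix after recombining pieces.

We refer to run $n$ only while $n-1<u_t<n+2$. In that range its floor is negligible, and (7) gives $N=O(k\varepsilon^{-2}\log\Lambda)$. A column created at time $t$ receives the average of the runs' residuals with weights
$$\alpha_n(t)=\max\{0,1-|u_t-n|\}.$$

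Fix the current time $T$. Call a column created at time $t$ *old* if $s_t\le s_T/\Lambda^7$. Over the other columns, $u_t$ varies by at most $7\varepsilon<1$. At most three runs have weight on them, and all three satisfy $n-1<u_T<n+2$. These columns of $G-R$ lie in the sum of three subspaces $W$.

On the old columns, run $n$ contributes to $G-R$ a matrix of rank $\lesssim1$ and norm at most $2\Lambda^6\min\{\lambda^{n+1},s_T/\Lambda^7\}$. It contributes nothing unless $\lambda^{n-1}<s_T/\Lambda^7$. The sum of these contributions is negligible, which proves property 2.

Now put $\bar R=\sum_n\alpha_n(T)R^n$. By (3), (8) and convexity, it satisfies property 1. On old columns, both $G-R$ and $G-\bar R$ are negligible. On the others,
$$R-\bar R=\sum_nR^n\operatorname{diag}\big(\alpha_n(t)-\alpha_n(T)\big).$$
There are at most three terms, and each diagonal matrix has norm at most $7\varepsilon$. This proves property 1. Property 3 follows from (9) for these three runs, since $s_T^2/M\le s_T/\Lambda^4$.

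**The second rule.** Put $\vartheta=(1+\varepsilon)^4s_t^2$. Let $C$ be $GG^\top$ plus the outer products of certain *dummy* columns introduced below. There is at most one dummy per anchor, with norm at most the value of $\sqrt\vartheta$ at its creation. The last two epochs supply at most $34k$ dummies, and earlier ones are negligible. Thus, by (3), with $k''=137k$,
$$\sigma_{k''+1}(C^{1/2})\le(1+\varepsilon)s_t.\tag{10}$$

Starting from $W=\{0\}$ and $L=0$, we maintain
$$S:=P_W^\perp(\vartheta I-C)P_W^\perp\succeq0,\qquad\vartheta I-RR^\top\succeq(I+L)S(I+L)^\top.\tag{11}$$
Here $R$ contains the residuals of pieces. Property 1 follows from (11) on recombining them. There are four operations.

(a) *A column arrives.* Take the largest remaining piece $g$ for which $f=P_W^\perp g$ satisfies $ff^\top\preceq S$, and give it residual $(I+L)f$. Then $S$ decreases by $ff^\top$, and (11) is preserved. If some of the column remains, $S$ has a unit null vector in $W^\perp$. Admit it, at level $\sqrt\vartheta$, which leaves $S$ unchanged, and repeat.

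(b) *An anchor with direction $p$ has been processed.* Put $v=L^\top p$. If $Sv\ne0$, add the dummy $Sv/(v^\top Sv)^{1/2}$, assigning it no residual. Then $S$ decreases, remains positive semidefinite, and satisfies $SL^\top p=0$.

(c) *The threshold rises by $\eta>0$.* Now $S'=S+\eta P_W^\perp$. Put $L'=LS(S')^{+}$, where $+$ denotes the pseudoinverse. Then
$$L'S'=LS,\qquad L'S'L'^\top\preceq LSL^\top.\tag{12}$$
The right side of the second inequality in (11) grows by at most $\eta I$, so (11) is preserved.

(d) *An epoch ends.* Before raising the threshold, choose $W'\subseteq W$ of dimension at most $k''$ such that $\vartheta I-C$ is non-negative on $W'^\perp$. Replace $W$ by $W'$, and $I+L$ by $(I+L)P_W^\perp$. Since $P_W^\perp S'P_W^\perp=S$, this preserves (11).

To see that $W'$ exists, put $D=\vartheta I-C$, which has at most $k''$ negative eigenvalues by (10). It is non-negative on $\mathcal V=W^\perp+\ker D$. If $\mathcal V$ has codimension above $k''$, then $D\mathcal V$ has smaller dimension than the positive eigenspace of $D$. That eigenspace then contains a non-zero vector orthogonal to $D\mathcal V$. Adding it enlarges $\mathcal V$ and preserves non-negativity. Repeat, and take $W'=\mathcal V^\perp$.

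*Property 2.* Within an epoch, apply Lemma 5 with $q=1$, $k_0=k''$, $\beta=1+\varepsilon$, $\phi=s$ and $c=\Lambda^8s$. It shows that $\dim W=O(k\varepsilon^{-1}\log\Lambda)$. As in (6), the vectors $f$ of an epoch satisfy $\sum ff^\top\preceq\vartheta I$.

The columns of $G-R$ are $P_Wg-Lf$. The terms $P_Wg$ from one epoch form a matrix of rank $O(k\varepsilon^{-1}\log\Lambda)$ and norm $\lesssim M$.

For the terms $Lf$, write $L=\sum_iL_i$. Here $L_i$ is the summand $-P_W$ created by (d) at the end of epoch $i$, subjected to all later right multiplications. Its range stays in that epoch's final subspace. Initially $L_iSL_i^\top\preceq\vartheta_iI$, where $\vartheta_i$ is the threshold at that moment.

Operations (b), (c) and (d) do not increase $L_iSL_i^\top$, and operation (a) decreases it by $(L_if)(L_if)^\top$. Hence the vectors $L_if$, over the entire future, form a matrix of norm at most $\sqrt{\vartheta_i}$. Both kinds of term are negligible for all but the last six epochs, which proves property 2.

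*Property 3.* Once (b) has been applied, $SL^\top p=0$ persists through the epoch, by (12) and because (a) and (b) only decrease $S$. Every $f$ lies in the range of $S$, so $p^\top Lf=0$. Finally, $|P_W^\perp p|\le\sqrt\vartheta/M$ after the anchor. As in (9), the later values $p^\top f$ form a row of norm at most $\vartheta/M$, which is negligible. ∎

### Proof of Proposition 8

**One segment.** We use the notation of (4) and (5). Let $\bar E=\bar XV$, and let $\bar R$ contain the corresponding residuals. Put $\rho=h/M=\Lambda^{-3}$, so that $\rho h=s/\Lambda$ is negligible. By Proposition 7, $\|\bar R\|\le2s_t$, $\|\bar E-\bar R\|_F\lesssim h$, and $P\bar R$ is negligible.

Consider three streams:

- $X^\perp=P^\perp\bar X$, with coefficient $\Theta$ and innovations $\bar E$.
- $X^\sharp$, with the same initial block as $X^\perp$ and innovations $\bar E-P^\perp\bar R$. Its coefficient is $\Theta^\sharp$.
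- $X'$, the output of the embedding from $\mathcal H(17k)$ on the stream $X^\perp$ in $\Pi^\perp$. Its coefficient is $\Theta'$.

By (4), $\sigma_{17k+1}(X^\perp)\le h$. For each prefix there is therefore an isometry $J$ into $\Pi^\perp$ with $\|X^\perp-JX'\|\le2h$. It follows that $\|X'V\|\le3h$ and $\|J\Theta'-\Theta\|\le2\rho$. Since $X'$ has $\lesssim1$ rows, $\|X'V\|_F\lesssim h$. By (5) and Proposition 6, all three coefficients have norm $\lesssim\rho$.

We construct a fourth stream $X^\Pi$ in $\Pi$, with initial block $PB_0$, whose coefficient $\Gamma$ always satisfies
$$\Gamma^\top\Gamma+\Theta^{\sharp\top}\Theta^\sharp=I+\Theta'^\top\Theta'.\tag{13}$$
Initially $\Gamma=I$. The initial block of $X^\perp$ has rank at most $17k$ and is thus embedded exactly, so (13) holds at the start.

By (5), an innovation $e$ changes $\theta^\top\theta$ by $v\gamma^\top+\gamma v^\top$, where $v=\theta^\top e+|e|^2\gamma/2$. If the next innovations of $X'$ and $X^\sharp$ are $e'$ and $e^\sharp$, it suffices to give $X^\Pi$ an innovation $z$ solving
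$$\Gamma^\top z+\tfrac12|z|^2\gamma=\zeta:=\Theta'^\top e'-\Theta^{\sharp\top}e^\sharp+\tfrac12(|e'|^2-|e^\sharp|^2)\gamma.$$
Here $|\zeta|\lesssim\rho(|e'|+|e^\sharp|)$, so $|\zeta||\gamma|\le1/8$. Also $\|\Gamma^{-1}\|\le2$, by (13).

Put $z(\alpha)=\Gamma^{-\top}(\zeta-\alpha\gamma/2)$. The function $|z(\alpha)|^2-\alpha$ is non-negative at 0 and non-positive at $16|\zeta|^2$. A root gives a solution with $|z|\le4|\zeta|$. The innovations of $X^\Pi$ thus have Frobenius norm $\lesssim\rho h$. Having rank at most $17k$, they are negligible.

Set $\bar Y=X^\Pi+X^\sharp$. This stream is produced online, has initial block $B_0$, and satisfies
$$\bar YV=\bar E-\bar R+\text{negligible}.\tag{14}$$

**Alignment.** We claim that some orthogonal $O$ satisfies
$$O\bar YQ=B+\text{negligible},\qquad\|O-I\|_*\lesssim s_t/M.\tag{15}$$

Put $\Delta=(JX'-X^\perp)Q$, so that $\|\Delta\|\le2h$ and $P\Delta=0$. By (13), $\bar YQ$ and $B+\Delta$ have the same Gram matrix.

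For $0\le u\le1$, let $B_u=B+u\Delta$, and let $P_u$ project onto its range. That range is the graph of a map $\Pi\to\Pi^\perp$ of norm $\lesssim\rho$, so $\|P_u\Delta\|\lesssim\rho h$. The skew-symmetric matrix
$$D_u=P_u^\perp\Delta B_u^+-(P_u^\perp\Delta B_u^+)^\top$$
satisfies $D_uB_u=P_u^\perp\Delta$. The solution of $\dot O_u=D_uO_u$ with $O_0=I$ is orthogonal, and
$$\frac{d}{du}(O_u^\top B_u)=O_u^\top P_u\Delta.$$
Integrating, we obtain an isometry $O$ on the range of $\bar YQ$ with $\|O\bar YQ-B\|\lesssim\rho h$. This error has rank at most $17k$, so it is negligible.

Next,
$$(O-I)\theta(\bar Y)=(O\bar YQ-B)(AQ)^{-1}+\theta(\bar X)-\theta(\bar Y).$$
By (5) and (14), the right side has norm $\lesssim s_t/M$. By (13), $\theta(\bar Y)^\top\theta(\bar Y)\succeq I$. Hence $O-I$ has norm $\lesssim s_t/M$ on $\mathcal V=\operatorname{range}\bar YQ$.

Extend $O$ inside $\mathcal V+O\mathcal V$ by matching principal vectors of the orthogonal complements of $\mathcal V$ and $O\mathcal V$. Their principal angles are among those between $\mathcal V$ and $O\mathcal V$. Extend it by the identity elsewhere. Then $O-I$ has rank at most $34k$, and (15) follows.

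**Joining the segments.** Before the first epoch, output $x_t$. Maintain an orthogonal matrix $\Omega$, initially $I$. To a piece with segment output $\bar y$, assign $\Omega^\top\bar y$. To an anchor $v$, assign $\Omega^\top v$. At the end of each segment, replace $\Omega$ by $O\Omega$.

Let $\tilde Y$ collect the assigned vectors. To analyse time $t$, treat the current segment as ending there. We claim that, with $U$ as in (2),
$$\Omega\tilde YU=[B,F,E-R_E]+\text{negligible},\tag{16}$$
where $R_E$ contains the residuals of the innovations.

Steps 1 and 3 of Algorithm 1 preserve this form without adding error. Orthogonal multiplications do not change the nuclear norm of earlier errors. By (14) and (15), a segment adds a negligible error, together with $(O-I)[F,E-R_E]$. The latter has nuclear norm
$$\lesssim(s_t/M)(M/\Lambda)=s_t/\Lambda.$$
There are at most $16k+1$ segments per epoch, and the sum over epochs is geometric. This proves (16).

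Subtracting (16) from (2) gives
$$\tilde X-\Omega\tilde Y=[0,0,R_E]U^\top+\text{negligible}.$$
Define $\hat Y$ by deleting the anchor columns of $\tilde Y$ and recombining the pieces. The stated error bound follows.

Finally, in (16), $B$ has rank at most $17k$, and $E-R_E$ differs negligibly from a matrix of rank at most $N_0$. The columns of $F$ set aside in the last six epochs have rank $O(k)$, and the earlier ones are negligible. This proves the rank statement. ∎

### Proof of Lemma 9

Suppose that $B\in\mathbb R^{d\times\ell}$ and $Z\in\mathbb R^{\ell\times\ell}$ have the same Gram matrix, and that $[B,x]U=[B',e]$ with $U$ orthogonal. We first find $y$ such that
$$[Z,y]U=[Z',e'],\qquad Z'^\top Z'=B'^\top B',\qquad|e'|\le|e|.\tag{17}$$

Put $T=[B,x]$, let $v$ be the last basis vector of $\mathbb R^{\ell+1}$, and put $u=Uv$. We must extend $Z$ from $v^\perp$ to a linear map $T'$ with $|T'z|=|Tz|$ on $u^\perp$ and $|T'u|\le|Tu|$. If $u=\pm v$, take $y=0$.

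Otherwise, let $\mathcal V=u^\perp\cap v^\perp$. Choose $z_1\in v^\perp\setminus\mathcal V$ and $z_2\in u^\perp\setminus\mathcal V$ with $Tz_1,Tz_2\perp T\mathcal V$. Choose their signs so that $u=z_0+\alpha_1z_1-\alpha_2z_2$, with $z_0\in\mathcal V$ and $\alpha_1,\alpha_2\ge0$.

Since $\dim\mathcal V=\ell-1$, there is a unit vector $w\perp Z\mathcal V$ with $Zz_1=|Tz_1|w$. Set $T'z_2=|Tz_2|w$. Norms on $u^\perp$ then agree, and
$$|T'u|^2=|Tz_0|^2+(\alpha_1|Tz_1|-\alpha_2|Tz_2|)^2\le|Tu|^2.$$
This proves (17).

Now run Frequent Directions from $B=Z=0$. On input $x_t$, let $\lambda_t$ be the $(\ell+1)$th eigenvalue of $BB^\top+x_tx_t^\top$. Subtract $\lambda_tww^\top$ for each of the leading $\ell+1$ unit eigenvectors $w$, starting with the last. Each subtraction has the form $BB^\top+xx^\top=B'B'^\top+ee^\top$, with $x=x_t$ the first time and $x=0$ afterwards. Thus (17) applies to each. Output the first resulting $y$ and discard the others.

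Let $E$ and $E'$ collect the vectors $e$ and $e'$, and choose a decoder with $\Phi Z=B$ for the final $Z$ and $B$. Then
$$\|X-\Phi Y\|_F\le\|E-\Phi E'\|_F\le2\|E\|_F.$$
With $\lambda=\sum_t\lambda_t$, we have $\|E\|_F^2=(\ell+1)\lambda$, $EE^\top\preceq\lambda I$ and $EE^\top\preceq XX^\top$. Hence
$$\lambda\le\sum_{j>\ell}\sigma_j(E)^2\le\sum_{j>\ell}\sigma_j(X)^2,$$
which completes the proof. ∎
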